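\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Exact Continuous Realization of Filippov Systems on Compact Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note shows that, on a compact set of states, every upper semi-continuous differential inclusion with nonempty compact convex values is reproduced exactly by a finite-dimensional differential equation with a continuous right-hand side and a continuous output map. The equation has a compact forward invariant set, and from each point of this set the outputs of its solutions are precisely the solutions of the inclusion. Inputs with a known compact range and a known Lipschitz constant are allowed. For systems without inputs, and under the weaker requirement that only solutions remaining in the compact set are counted, every H\"older exponent below $1/2$ is attainable and, in general, no exponent above $1/2$ is.
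\end{abstract}

\section{Introduction}

Sliding mode and robust integral designs such as \cite{Levant,Xian} lead to closed-loop systems that are discontinuous in the state. Such systems are studied through Filippov's differential inclusions \cite{Filippov}, and Fischer, Kamalapurkar and Dixon \cite{FKD} adapted the LaSalle-Yoshizawa Theorem to them. A basic question underlies this theory: can a discontinuous system do anything that a continuous system with more states cannot?

The available evidence suggests that it can. In the standard homogeneous families of differentiators and integral controllers, only the discontinuous member is insensitive to all Lipschitz perturbations of a given size \cite{Moreno,MCM}. Smooth finite-dimensional regulators cannot in general achieve robust asymptotic regulation \cite{Bin}. Classical regularization \cite{Filippov,AC} and universal differential equations \cite{BP} reproduce trajectories only approximately. The exact representations of set-valued maps in \cite{BDQ} use measurable vector fields. The earlier work closest in spirit to this note is that of Bonatti and Franks \cite{BF}, who constructed a H\"older planar vector field tangent to a continuum of foliations.

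In this note, the question is answered in the negative on compact sets, for all upper semi-continuous inclusions with nonempty compact convex values. Theorem \ref{thm:main} replaces such an inclusion with $n$ states and $m$ inputs by a continuous equation with $30n+37m+12$ states. No solution is lost and none is added. The inputs must have a known compact range and Lipschitz constant, and the equation must be initialized in a compact invariant set, consistently with the initial input. Corollary \ref{cor:LY} covers nonautonomous Filippov systems whose set-valued right-hand sides are jointly upper semi-continuous and locally bounded uniformly in time. Theorem \ref{thm:holder} shows that the continuous equation cannot in general be Lipschitz, and identifies $1/2$ as the critical H\"older exponent for a weaker notion of realization.

Several classical ideas are used: iteration over increasingly fine scales in the manner of Nash \cite{Nash}, semiflows on branched manifolds \cite{Williams}, the corrector of averaging theory, embedding by general position \cite{HW}, clocked copying \cite{Branicky}, and entropy counting \cite{KT}. The key new step, Lemma \ref{lem:refine}, adds a finer scale to a system without increasing the dimension of its state space.

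\section{Preliminaries}

Consider the system
\begin{equation}
\dot x=f(x,t),\label{eq:f}
\end{equation}
where $f:\mathcal D\times[0,\infty)\to\R^n$ is Lebesgue measurable and essentially locally bounded, and $\mathcal D\subset\R^n$ is open. The closed ball of radius $r$ about the origin is denoted by $\B_r$, and smooth means $C^\infty$.

\begin{defn}
\textbf{(Filippov Solution)} \cite{Filippov} A locally absolutely continuous function $x$ solves (\ref{eq:f}) if $\dot x\in K[f](x,t)$ almost everywhere (a.e.), where
\[
K[f](x,t)\triangleq\bigcap_{\delta>0}\ \bigcap_{E\text{ null}}\overline{co}\,f\big((x+\B_\delta)\setminus E,t\big).
\]
\end{defn}

\begin{defn}
\textbf{(Filippov Map)} A set-valued map is called a Filippov map if it is upper semi-continuous and has nonempty, compact and convex values.
\end{defn}

If $f$ does not depend on $t$, then $K[f]$ is a Filippov map. More generally, consider
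\begin{equation}
\dot x\in F(x,y(t)),\label{eq:inc}
\end{equation}
where $F$ is a Filippov map on $\R^n\times\Y$, $\Y\subset\R^m$ is a closed ball, and $m=0$ is allowed. It is assumed that $F=\{0\}$ for $x$ outside a closed ball $\Omega$, so that solutions starting in $\Omega$ remain there. Multiplication by a cutoff function achieves this without changing the system on a given compact set.

\begin{defn}\label{def:real}
\textbf{(Realization)} Let $L>0$. A realization of (\ref{eq:inc}) consists of a bounded continuous map $g:\R^N\times\Y\to\R^N$, a continuous map $(h,k):\R^N\to\R^n\times\R^m$, and a compact set $\K\subset\R^N$ with $(h,k)(\K)=\Omega\times\Y$, subject to the following conditions. For every $\zeta_0\in\K$ and every $L$-Lipschitz input $y:[0,\infty)\to\Y$ with $y(0)=k(\zeta_0)$:
\begin{enumerate}
\item every solution of
\begin{equation}
\dot\zeta=g(\zeta,y(t)),\qquad\zeta(0)=\zeta_0,\label{eq:ode}
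\end{equation}
remains in $\K$ and satisfies $k(\zeta(t))=y(t)$;
\item the outputs $h(\zeta(\cdot))$ of the solutions of (\ref{eq:ode}) are exactly the solutions of (\ref{eq:inc}) with $x(0)=h(\zeta_0)$.
\end{enumerate}
\end{defn}

For a Filippov map $F$ and $j\ge0$, define
\[
F_j(a)\triangleq\overline{co}\bigcup_{|a'-a|\le2^{-j}}F(a')+\B_{2^{-j}}.
\]
These compact convex sets decrease to $F(a)$. Three known results are needed. The first is the usual consequence of Mazur's theorem.

\begin{lem}\label{lem:closure}
\textbf{\emph{(Closure)}} \cite{AC} Let $a(\cdot)$ be continuous on a compact interval, and let absolutely continuous functions $x_j$ converge uniformly to $x$. Suppose that, for each $l$, $\dot x_j(t)\in F_l(a(t))$ a.e.\ for all large $j$. Then $x$ is Lipschitz and $\dot x(t)\in F(a(t))$ a.e.
\end{lem}

\begin{lem}\label{lem:enr}
\textbf{\emph{(Retracts)}} \cite{DMM,vdD,Hatcher} A compact set definable in the o-minimal structure $\R_{\mathrm{an},\exp}$ is homeomorphic to a finite polyhedron. A subset of a Euclidean space that is homeomorphic to a finite polyhedron is a retract of one of its neighborhoods.
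\end{lem}

\begin{lem}\label{lem:HK}
\textbf{\emph{(Hunt-Kaloshin)}} \cite{HK} Let $S$ be a compact subset of a real Hilbert space with finite upper box-counting dimension. Suppose that $S$ lies within $\epsilon$ of a subspace of dimension $\epsilon^{-o(1)}$ as $\epsilon\to0$. Then, for each $\alpha\in(0,1)$, some bounded linear map into some $\R^N$ is injective on $S$ and has an $\alpha$-H\"older inverse on the image of $S$.
\end{lem}

\section{Main Result}

The construction is first carried out for a Filippov map $F$ on $\M\times P$, where $\M$ is a flat $n$-torus and $P=[-1,1]^m$. The torus is a product of circles, and is also regarded as a subset of $\R^{2n}$. Fix $M$ with $F_0\subset\B_M$, and fix $\bar r\ge0$. A \emph{parameter path} is a $C^1$ function $p:[0,\infty)\to P$ whose derivative $r=\dot p$ lies in $\B_{\bar r}$.

The idea is as follows. The unknown velocity $w=\dot x$ is passed through a fast filter, so that the rest of the system sees a continuous function of the filter state instead of $w$. The filter state is recorded with a very small weight, so that the recorded velocity hardly depends on $w$. Repeating this step indefinitely removes the dependence on $w$, but appears to require infinitely many states. To avoid this, each new filter is stored in the fine position of an existing variable, which is folded like an accordion. Motion on the folded space is well defined provided that the creases are crossed in one direction only.

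Let $Q=[-2,2]^n$ and $q(s)=(3s-s^3)/2$, so that $q(1)=q(-2)=1$ and $q(-1)=q(2)=-1$. An index $l$ is \emph{active} at $b\in Q$ if $b_l\in\{\pm1,\pm2\}$. A vector $v$ is \emph{forward} at $b$ if $q(b_l)v_l\ge0$ for every active $l$. Thus, no coordinate of a forward vector points out of the \emph{outer intervals} $[-2,-1]$ and $[1,2]$. The first lemma provides the filter.

\begin{lem}\label{lem:filter}
For each $j$ there are smooth maps $\beta:Q\to\R^n$ and $u:(\M\times P)\times Q\to\R^n$, with invertible Jacobian $\beta'$, such that for all $a$ and $b$:
\begin{enumerate}
\item $u(a,b)\in F_j(a')$ whenever $|a'-a|\le2^{-j-3}$;
\item $\beta'(b)^{-1}(w-u(a,b))$ is forward at $b$ for every $w\in F_{j+1}(a)$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Let $R_l(b)$ be the $l$th row of $\beta'(b)^{-1}$, and put $\nu_l=q(b_l)R_l/|R_l|$ for active $l$. It is first shown that, for each $\eta>0$, $\beta$ can be chosen so that at every point the vectors $\nu_l$ are within $\eta$ of one another.

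For $n=1$, take $\beta(b)=b$. Suppose that $\beta$ has the property in dimension $n$, with $\eta/4$ in place of $\eta$. Define $e(b)\in\R^n$ by $e_l=q(b_l)|R_l(b)|$, and set
\[
\beta^+(b,s)=\big(\beta(b)-\alpha(s)\beta'(b)e(b),\ s\big),
\]
where $\alpha$ is smooth, $|\alpha|\le\epsilon$, and $\alpha'(s)=Cq(s)$ for $s\in\{\pm1,\pm2\}$. The Jacobian is block triangular, and is invertible for small $\epsilon$. The last row of its inverse is $(0,1)$. For active $l\le n$, the $l$th row multiplied by $q(b_l)$ is
\[
|R_l|\,\big(\nu_l+O(\epsilon),\ \alpha'(s)(1+O(\epsilon))\big).
\]
After normalization, these rows differ from one another by at most $\eta/2+O(\epsilon)$, whatever the value of $\alpha'(s)$. If the last index is active, they differ from $(0,q(s))$ by $O(1/C)$. Taking $C$ large and $\epsilon$ small completes the induction.

Now take $\eta=2^{-j-3}/M$, and fix $(a_0,b_0)$. Let $\nu$ be one of the vectors $\nu_l(b_0)$, or any unit vector if no index is active. Let $u_0$ minimize $\nu\cdot u_0$ over the union of the sets $F(a')$ with $|a'-a_0|\le\frac34 2^{-j}$, and put $u=u_0-2^{-j}\nu$. If $|a-a_0|\le2^{-j-3}$, then 1) holds and
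\[
\nu\cdot(w-u)\ge2^{-j-1}\qquad\forall w\in F_{j+1}(a).
\]
For $b$ near $b_0$, every active index is also active at $b_0$, and $|\nu_l(b)-\nu|\le2\eta$. Since $|w-u|\le2M$, it follows that $\nu_l(b)\cdot(w-u)\ge0$. A constant $u$ therefore works near $(a_0,b_0)$. Both requirements are convex in $u$, so a smooth partition of unity completes the proof.
\end{IEEEproof}

Next, the folded spaces are defined. Fix a smooth function $\chi$ that equals $0$ on $(-\infty,-1]$, equals $1$ on $[1,\infty)$, and increases strictly in between. A \emph{mesh} is the reciprocal $\varepsilon$ of a positive integer. For each \emph{cell} $[\varepsilon\ell,\varepsilon(\ell+1)]\subset[-2,2]$, $\ell\in\Z$, define
\[
E_\ell(s)=\begin{cases}\varepsilon(\ell+\chi(s)),&\ell\text{ even},\\ \varepsilon(\ell+1-\chi(s)),&\ell\text{ odd}.\end{cases}
\]
The function $E_\ell$ maps $[-1,1]$ homeomorphically onto the cell and is constant on each outer interval. The functions of adjacent cells agree on one outer interval. A point $b\in Q$ \emph{lies over} $\bar b\in Q$ if each coordinate satisfies $\bar b_l=E_\ell(b_l)$ for some $\ell$. Exactly one point of $[-1,1]^n$ lies over $\bar b$, and it depends continuously on $\bar b$.

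\begin{defn}
\textbf{(Configurations)} Let $\T=\R/\Z$, identified with the unit circle. A \emph{schedule} assigns to each of four \emph{registers} a finite family of closed arcs $J\subset\T$, with meshes $\varepsilon_J$. The arcs of one register have distinct endpoints, and any two of them are disjoint or nested.

A \emph{stack} at clock value $c\in\T$ consists of a root variable in $Q$, followed by one variable $b_J\in Q$ for each arc $J\ni c$ of the register, from the largest arc to the smallest. Each $b_J$ lies over its predecessor with mesh $\varepsilon_J$. The last variable of register $i$ is its \emph{top} $b^i$.

A \emph{configuration} $\omega$ consists of $c\in\T$, $x\in\M$, and four stacks. At the endpoints of $J$, configurations differing only in $b_J$ are identified. The set of configurations is $\bar X$. The subset $X$ is defined by requiring $b_J\in[-1,1]^n$ during the first twentieth of each arc $J$, taken open on the right.
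\end{defn}

Choose smooth functions $\vartheta_J\ge0$ that are positive exactly on the interior of $J$. Let $\iota(\omega)$ list $c$, $x$, the four roots, and the products $\vartheta_J(c)b_J$, which are set to zero for $c\notin J$. The map $\iota$ identifies $\bar X$ and $X$ with compact subsets of a Euclidean space. The functions $\chi$ and $\vartheta_J$ are built from $e^{-1/s}$ in the usual way, so that $X$ is definable in $\R_{\mathrm{an},\exp}$.

Fixing all the cell indices $\ell$ gives a \emph{sheet}, on which every stack variable is a smooth function of the tops. There are finitely many sheets. Each has the $5n+1$ coordinates $(c,x,b^1,\dots,b^4)$, however long the stacks are.

Two sheets through a configuration agree, for the same clock value, on a nondegenerate box of tops containing it. To see this, consider one coordinate of one top. If it lies in an outer interval, its predecessors are constant over that interval on both sheets. If it lies in $(-1,1)$, the sheets agree for all values of that coordinate. Indeed, its predecessor is interior to a cell, which determines $\ell$. That cell lies either in an outer interval, where the earlier variables are constant, or in $[-1,1]$, where induction on the length of the stack applies. In particular, partial derivatives of a function that is smooth on every sheet do not depend on the sheet.

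A function on $\bar X\times P$ is \emph{admissible} if, for every $c_0$ and every sheet of the stacks at $c_0$, it is smooth in $(c,x,b^1,\dots,b^4,p)$ for $c$ near $c_0$. Here $b_J$ is discarded when $c\notin J$. Admissible functions are continuous, and $\iota$ is admissible.

\begin{defn}
\textbf{(Machine)} A machine of level $j$ is a schedule together with equations
\begin{equation}
\dot c=1,\qquad\dot x=w,\qquad\dot b^i=a_i+A_iw,\label{eq:machine}
\end{equation}
where the vectors $a_i$ and matrices $A_i$ are admissible, and:
\begin{itemize}
\item[M1.] $a_i+A_iw$ is forward at $b^i$ whenever $w\in F_j(x,p)$.
\item[M2.] $a_i$ and $A_i$ vanish for $c$ near the endpoints of the arcs of register $i$. They also vanish when $c$ is in the first twentieth of the smallest arc of that register containing $c$.
\item[M3.] Either $A_1=A_2=0$ or $A_3=A_4=0$.
\item[M4.] The endpoints in registers $1$ and $3$ are triadic rationals. Those in registers $2$ and $4$ are triadic rationals plus $1/2$.
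\end{itemize}
\end{defn}

The derivative of an admissible function along (\ref{eq:machine}) is
\[
D_{w,r}\psi=\partial_c\psi+\partial_x\psi\,w+\partial_p\psi\,r+\sum_i\partial_{b^i}\psi\,(a_i+A_iw).
\]
By M2, each term is admissible. A \emph{trajectory} follows (\ref{eq:machine}) on a sheet between consecutive endpoints. When an arc begins, the point of $[-1,1]^n$ over the current top is appended to the stack. When an arc ends, the top is deleted.

\begin{lem}\label{lem:traj}
Let $p(\cdot)$ be a parameter path, and let $x(\cdot)$ be Lipschitz with $w=\dot x\in F_j(x,p)$ a.e. Then each configuration in $X$ with $x$-component $x(0)$ has a unique trajectory, which remains in $X$. Moreover, $F_j$ has a smooth selection $w^0(x,p)$. For constant $p$, the feedback $w=w^0$ generates a semiflow $\Phi^p_t$ on $X$ that is continuous in $(t,p,\omega)$.
\end{lem}
\begin{IEEEproof}
On a sheet the equations are Lipschitz in the tops. By M1, the tops remain in $Q$, and their coordinates cannot leave an outer interval. The description of overlapping sheets then shows that the trajectory does not depend on the sheet chosen.

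If a coordinate of $b_J$ cannot leave an outer interval during $J$, then the corresponding coordinate of its predecessor cannot leave a point of $\varepsilon_J\Z$ during $J$. Since $\pm1,\pm2\in\varepsilon_J\Z$, induction from the smallest arcs to the largest shows that no coordinate of any variable leaves an outer interval. It also shows that a variable in $[-1,1]^n$ can leave this cube only while it is on top. By M2, this does not happen to $b_J$ during the first twentieth of $J$. Hence $X$ is invariant.

Each element of $F(a_0)$ belongs to $F_j(a)$ for $a$ near $a_0$, so a partition of unity gives $w^0$. Finally, $X$ is covered by finitely many compact pieces of sheets on which the motion is given, for a short time, by a smooth equation. Near an endpoint of $J$, where its register is at rest, the pieces are taken from the stack containing $b_J$, with $b_J\in[-1,1]^n$ if $J$ is beginning. Continuity on these compact pieces implies continuity on $X$.
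\end{IEEEproof}

The next lemma is the inductive step.

\begin{lem}\label{lem:refine}
Consider a machine of level $j$, an admissible vector-valued function $\phi$, and $\kappa>0$. There are a machine of level $j+1$, with configuration set $X^+$ and derivative $D^+$, a map $\pr:X^+\to X$, and admissible functions $\phi^+$ and $\tilde w$, with the following properties. The map $\pr$ preserves $c$ and moves $x$ by at most $\kappa$. Furthermore, $\tilde w\in F_j(x\circ\pr,p)$, and
\begin{gather}
|\phi^+-\phi\circ\pr|\le\kappa,\label{eq:c0}\\
|D^+_{w,r}\phi^+-(D_{\tilde w,r}\phi)\circ\pr|\le\kappa\label{eq:c1}
\end{gather}
for all $w\in\B_M$ and $r\in\B_{\bar r}$.
\end{lem}
\begin{IEEEproof}
Assume $A_1=A_2=0$; the other case is symmetric. Fix smooth $1$-periodic functions $\theta,\hat\theta\ge0$ and $\sigma$ such that, modulo $1$:
\begin{itemize}
\item $\theta$ is supported in $[\frac15,\frac45]$, and $\theta(s)+\theta(s+\frac12)=1$;
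\item $\hat\theta$ is supported in $[\frac16,\frac56]$, and equals $1$ on $[\frac15,\frac45]$;
\item $1-\sigma'$ is nonnegative and supported in $[-\frac1{10},\frac1{10}]$.
\end{itemize}
Let $\lambda$ be a large power of $3$, and put $s_1=\lambda c$ and $s_2=\lambda c+\frac12$. To register $i\in\{1,2\}$, add the arcs on which $s_i\in[\frac19,\frac89]$ modulo $1$, with mesh $\lambda^{-3}$. By M4, $s_i$ is an integer at every old endpoint of register $i$. The result is therefore a schedule, and it satisfies M4.

Let $\beta$ and $u$ be given by Lemma \ref{lem:filter}. All sums below are over $i\in\{1,2\}$. The map $\pr$ deletes the new variables and replaces $x$ by
\[
\bar x=x-\lambda^{-2}\sum\theta(s_i)\beta(b^i).
\]
Set $\tilde w=\sum\theta(s_i)u(x,p,b^i)$. By convexity, $\tilde w\in F_j(\bar x,p)$ for large $\lambda$.

The new equations are as follows, with the old coefficients evaluated through $\pr$. Registers $3$ and $4$ obey $\dot b^i=a_i+A_i\tilde w$. Registers $1$ and $2$ obey
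\[
\dot b^i=(1-\sigma'(s_i))\,a_i
\]
outside their new arcs, and
\[
\dot b^i=\lambda^2\hat\theta(s_i)\,\beta'(b^i)^{-1}\big(w-u(x,p,b^i)\big)
\]
on them. The supports of $\hat\theta$ and $1-\sigma'$ ensure admissibility and M2. Condition M1 follows from the old M1 and Lemma \ref{lem:filter}. Condition M3 now holds for registers $3$ and $4$.

Since $\theta\hat\theta=\theta$ and $\sum\theta(s_i)=1$,
\[
D^+_{w,r}\bar x=\tilde w-\lambda^{-1}\sum\theta'(s_i)\beta(b^i)=\tilde w+O(\lambda^{-1}).
\]
On a new arc, the old top of its register has velocity $O(\lambda^{-3}\lambda^2)$, and $1-\sigma'(s_i)=0$. Thus, everywhere, the old top of register $i\in\{1,2\}$ has velocity $(1-\sigma'(s_i))a_i+O(\lambda^{-1})$. For a fixed admissible function $\psi$ of the old machine, write $\psi_i=\partial_{b^i}\psi\,a_i$. The chain rule gives
\begin{multline}
D^+_{w,r}(\psi\circ\pr)=(D_{\tilde w,r}\psi)\circ\pr\\
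-\sum\sigma'(s_i)\,\psi_i\circ\pr+O(\lambda^{-1}).\label{eq:chain}
\end{multline}
Define
\[
\phi^+=\phi\circ\pr+\lambda^{-1}\sum\sigma(s_i)\,\phi_i\circ\pr .
\]
The derivative of $\lambda^{-1}\sigma(s_i)$ is $\sigma'(s_i)$, which cancels the sum in (\ref{eq:chain}) for $\psi=\phi$. By (\ref{eq:chain}) for $\psi=\phi_i$, the functions $D^+_{w,r}(\phi_i\circ\pr)$ are bounded uniformly in $\lambda$. The left-hand sides of (\ref{eq:c0}) and (\ref{eq:c1}) are therefore $O(\lambda^{-1})$.
\end{IEEEproof}

Since all machines have the same dimension, they can be placed in the same Euclidean space. Let $d=10n+m+2$. An admissible function $\phi$ with values in $\R^d$ is \emph{faithful} if it is injective for each fixed $(c,p)$, and its Jacobian in $(x,b^1,\dots,b^4)$ is injective whenever $c$ is not an endpoint. In that case,
\[
\Gamma(\omega,p)=(c,p,\phi(\omega,p))
\]
is a homeomorphism of $X\times P$ onto a compact set $\Sigma\subset\R^{2+m+d}$. Points of this space are written $Z=(c,p,z)$. For $Z=\Gamma(\omega,p)$, define
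\[
H(Z)=x,\qquad G(Z,w,r)=D_{w,r}\phi(\omega,p).
\]
The function $G$ is affine in $(w,r)$ on $\Sigma$.

\begin{lem}\label{lem:embed}
If $\phi$ is admissible, then $\phi+\Lambda\iota$ is faithful for almost every matrix $\Lambda$. If $\phi$ is faithful, and a Lipschitz curve $Z(t)\in\Sigma$ satisfies
\[
\dot c=1,\qquad\dot p=r(t),\qquad\dot z=G(Z,w(t),r(t))\quad\text{a.e.}
\]
for bounded measurable $w$ and $r$, then $H(Z(t))$ is Lipschitz with derivative $w(t)$ a.e.
\end{lem}
\begin{IEEEproof}
A failure of injectivity is an equation $\Lambda v=v'$ with $v\ne0$. The pair $(v,v')$ ranges over finitely many smooth families with $10n+m+1$ parameters. A failure of the rank condition is an equation of the same form with $10n+m$ parameters, including a unit tangent vector. Each equation defines an affine subspace of codimension $d$. The union of these subspaces has measure zero.

For the second assertion, consider a compact time interval during which $c$ avoids the endpoints. It is covered by finitely many closed sets, on each of which $Z(t)$ lies in the image of one sheet. Since $\Gamma$ is a smooth embedding of that sheet times $P$, the sheet coordinates are Lipschitz in $t$ on that set. A continuous function on an interval that is Lipschitz on each member of a finite closed cover is Lipschitz. Hence $H(Z(t))$ is Lipschitz.

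At almost every point of each closed set, the chain rule gives
\[
\partial_x\phi\,(\dot x-w)+\sum_i\partial_{b^i}\phi\,(\dot b^i-a_i-A_iw)=0,
\]
so $\dot x=w$. Continuity extends the conclusion across the endpoints.
\end{IEEEproof}

A continuous vector field tangent to a closed set may have solutions that leave it. The following lemma is used to exclude them. Extend $G$, and the selection $w^0$ of Lemma \ref{lem:traj}, from $\Sigma$ to bounded uniformly continuous functions of $Z\in\R^{2+m+d}$, with $w^0\in\B_M$. Write $G^0(Z,r)=G(Z,w^0(Z),r)$. Auxiliary states $\xi\in\R^{2(2+m+d)+m}$ are now added.

\begin{lem}\label{lem:trap}
For every $\varrho>0$ there are $\varrho'\in(0,\varrho/2)$ and a continuous map $\hat G$, with $|\hat G(Z,\xi,r)-(G^0(Z,r),0)|\le\varrho$ everywhere, such that the following holds for every parameter path. Each solution of
\[
\dot c=1,\qquad\dot p=r,\qquad(\dot z,\dot\xi)=\hat G(Z,\xi,r)
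\]
that starts within $\varrho'$ of $\Sigma\times\{0\}$ remains at distance less than $\varrho/2$ from this set.
\end{lem}
\begin{IEEEproof}
The auxiliary states run a sampled copy of the machine, and $z$ follows the copy. By Lemma \ref{lem:enr}, there is a retraction $\pi$ of a compact neighborhood of $\Sigma$ onto $\Sigma$. Let $\tau$ be the reciprocal of a large integer. If $\pi(V)=\Gamma(\omega,p')$ and $\hat p\in P$, put
\[
T(V,\hat p)=\Gamma(\Phi^{\hat p}_\tau\omega,\hat p).
\]
Extend $T$ continuously to all $V$, and to all $\hat p$ by projection onto $P$. Then $T(V,\hat p)-V\to0$ uniformly as $\tau$, $\dist(V,\Sigma)$ and $|\hat p-V_p|$ tend to zero. Here $V_p$ and $V_z$ denote components of $V$.

Let $\alpha_1,\alpha_2,\alpha_3\ge0$ be continuous $\tau$-periodic functions of $c$, supported in successive thirds of the period, each with integral $2$ over a period. With cube roots taken componentwise, consider
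\begin{align*}
\dot{\hat p}&=\alpha_1\,(p-\hat p)^{1/3},&\dot U&=\alpha_2\,(T(V,\hat p)-U)^{1/3},\\
\dot V&=\alpha_3\,(U-V)^{1/3},&\dot z&=G^0(V,r)+V_z-z.
\end{align*}
In each third, one variable moves toward a target. In a complete third, each coordinate reaches the interval of values taken by its target, provided that its initial distance from this interval is at most $1$. It then stays in this interval. The targets of $U$ and $V$ are constant while these variables move, so they are reached exactly.

Suppose that initially $Z$, $U$ and $V$ are within $\tau$ of a point of $\Sigma$, and $|\hat p-p|\le\tau$. Below, $o(1)$ refers to $\tau\to0$, uniformly in time, in the parameter path, and in the solution.

Until the end of the first complete period, all variables move by $o(1)$, because all targets are within $o(1)$ of them. At the end of this and each later period,
\[
U=V=\Gamma(\omega_l,\hat p_l),\qquad\omega_{l+1}=\Phi_\tau^{\hat p_{l+1}}\omega_l,
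\]
where $\hat p_l\in P$. Moreover, $\hat p-p=O(\tau)$ throughout. Let $\omega(t)$ be the concatenation of these trajectory pieces. Its clock differs from $c$ by a constant of size $o(1)$. Both $U(t)$ and $V(t)$ are within $o(1)$ of $\Gamma(\omega(t),p(t))$.

The curve $z^*(t)=\phi(\omega(t),p(t))$ therefore satisfies $\dot z^*=G^0(V,r)+o(1)$, so that
\[
\tfrac{d}{dt}(z-z^*)=-(z-z^*)+o(1).
\]
It follows that $z-z^*$, $\dist(Z,\Sigma)$, $U-Z$, $V-Z$ and $\dot z-G^0(Z,r)$ are all $o(1)$.

Fix a small $\tau$, and use the coordinates $\xi=\mu(U-Z,V-Z,\hat p-p)$. Along the solutions considered, $\xi$ and $\dot\xi$ are $O(\mu)$. For small $\mu\le1$, these solutions stay within $\varrho/3$ of $\Sigma\times\{0\}$, and their velocities differ from $(G^0,0)$ by less than $\varrho/2$. Take $\varrho'=\mu\tau/2$. Obtain $\hat G$ by projecting the difference between the vector field and $(G^0,0)$ onto $\B_\varrho$. The estimates apply up to the first time at which this difference reaches norm $\varrho$, so no such time exists.
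\end{IEEEproof}

Based on Lemmas \ref{lem:traj}--\ref{lem:trap}, an exact realization is obtained for inclusions with a continuously differentiable parameter.

\begin{thm}\label{thm:param}
Let $F$ be a Filippov map on $\M\times P$, let $\bar r\ge0$, and let $N=30n+7m+12$. There are a bounded continuous map $g:\R^N\times\B_{\bar r}\to\R^N$, a compact set $\K\subset\R^N$, and a continuous map $H:\K\to\M$ with the following properties. The state $\zeta$ has a component $p\in\R^m$ for which the corresponding component of $g$ is $r$, and $(H,p)$ maps $\K$ onto $\M\times P$. For each $\zeta_0\in\K$ and each parameter path starting at the $p$-component of $\zeta_0$, all solutions of
\[
\dot\zeta=g(\zeta,\dot p(t)),\qquad\zeta(0)=\zeta_0,
\]
remain in $\K$. Their outputs $H(\zeta(\cdot))$ are exactly the solutions of $\dot x\in F(x,p(t))$ with $x(0)=H(\zeta_0)$.
\end{thm}
\begin{IEEEproof}
\emph{Step 1: Induction.} Start with the machine of level $0$ that has no arcs and has $a_i=0$, $A_i=0$, together with any faithful function. At level $j$, denote the associated objects by $\Gamma_j$, $\Sigma_j$, $G_j$ and $H_j$. The last two are extended to bounded uniformly continuous functions on the whole space, with $H_j$ taking values in $\R^{2n}$. Conditions below that involve the index $j-1$ are omitted for $j=0$.

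Choose $\varrho_j\le\min\{4^{-j},\varrho'_{j-1}/8\}$ so small that the following hold.
\begin{itemize}
\item[(a)] The functions $H_j$ and $\tilde w_{j-1}$ vary by at most $4^{-j}$ over distances $\varrho_j$. So does $\Gamma_j$ as a function of $p$.
\item[(b)] Suppose that a Lipschitz curve $Z$ on $[0,1]$ stays within $\varrho_j$ of $\Sigma_j$ and satisfies $\dot c=1$, $\dot p=r$ and $|\dot z-G_j(Z,w,r)|\le\varrho_j$ a.e., for measurable $w\in\B_M$ and $r\in\B_{\bar r}$. Then $H_j(Z(\cdot))$ is uniformly within $2^{-j}$ of a curve in $\M$ with derivative $w$.
\end{itemize}
To see that (b) can be arranged, suppose that it fails along a sequence of tolerances tending to zero. Pass to a uniform limit of the curves and weak-$*$ limits of $w$ and $r$. Since $G_j$ is affine in $(w,r)$ on $\Sigma_j$, the limit satisfies the hypotheses of Lemma \ref{lem:embed}. The primitives of $w$ converge uniformly, which gives a contradiction.

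Lemma \ref{lem:trap} now provides $\varrho'_j$ and $\hat G_j$. Put $\kappa_j=\varrho'_j/8$. Apply Lemma \ref{lem:refine} with a sufficiently small $\kappa$, and add a sufficiently small term $\Lambda\iota$ to make $\phi^+$ faithful. Then $\Sigma_{j+1}$ lies within $\kappa_j$ of $\Sigma_j$. By uniform continuity, on $\Sigma_{j+1}$,
\begin{gather}
|H_{j+1}(Z)-H_j(Z)|\le\kappa_j,\label{eq:H}\\
|G_{j+1}(Z,w,r)-G_j(Z,\tilde w_j(Z),r)|\le\kappa_j,\label{eq:G}
\end{gather}
where $\tilde w_j$ is the function $\tilde w$ of Lemma \ref{lem:refine}. By Tietze's theorem, extend $\tilde w_j$ with values in $\B_M$, and extend the two differences with the same bounds, all with compact support. This defines $H_{j+1}$ and $G_{j+1}$ so that (\ref{eq:H}) and (\ref{eq:G}) hold everywhere.

\emph{Step 2: The limit equation.} The choices above give $\sum_{l\ge j}\kappa_l\le\varrho'_j/4$. By (\ref{eq:G}), $G_{j+1}$ varies by at most $2\kappa_j$ with $w$. Hence $|G_{j+2}-G_{j+1}|\le2\kappa_j+\kappa_{j+1}$. Thus $G_j$ converges uniformly to a continuous function $G_\infty(Z,r)$ that does not depend on $w$. Similarly, $H_j$ converges uniformly to a continuous function $H$. Iterating (\ref{eq:H}) and (\ref{eq:G}) yields
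\begin{equation}
|H-H_j|\le\varrho_j,\qquad|G_\infty-G_j(\cdot,\tilde w_j,\cdot)|\le\varrho_j.\label{eq:lim}
\end{equation}

Let $\zeta=(Z,\xi)$, which has dimension $3(2+m+d)+m=N$. Put $\delta_j(\zeta)=\dist(\zeta,\Sigma_j\times\{0\})$ and
\[
\K=\{\zeta:\delta_j(\zeta)\le\varrho'_j\text{ for all }j\}.
\]
The choices in Step 1 ensure that
\begin{equation}
\delta_{j+1}\le\varrho_{j+1}\ \Longrightarrow\ \delta_j\le\varrho'_j/4.\label{eq:nest}
\end{equation}
The shells $\{\varrho'_j/2<\delta_j<\varrho_j\}$ are therefore disjoint from one another and from $\K$. On the $j$th shell, use a continuous cutoff to interpolate between $(G_\infty,0)$ and $\hat G_j$, so that the result equals $\hat G_j$ where $\varrho'_j\le\delta_j\le\varrho_j/2$. Outside the shells, use $(G_\infty,0)$. The resulting field for $(z,\xi)$ is bounded and continuous, because $\hat G_j-(G_\infty,0)\to0$ uniformly. Complete it to $g$ with $\dot p=r$ and a bounded smooth planar field that generates the clock on the unit circle.

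\emph{Step 3: Invariance.} Suppose that a solution starting in $\K$ reaches $\delta_j=\varrho_j/2$. Between its last previous visit to $\{\delta_j=\varrho'_j\}$ and its first arrival, it follows $\hat G_j$. This contradicts Lemma \ref{lem:trap}. Hence $\delta_j<\varrho_j/2$ for all $j$ and all times, and (\ref{eq:nest}) shows that the solution remains in $\K$.

On $\K$, $\xi=0$ and $\dot z=G_\infty(Z,r)$; the coordinate $\xi$ is omitted from now on. By (a) and (\ref{eq:lim}), $H(\K)\subset\M$. Every limit point of a sequence $Z_j\in\Sigma_j$ belongs to $\K$. Since $(H_j,p)$ maps $\Sigma_j$ onto $\M\times P$, it follows that $(H,p)$ maps $\K$ onto $\M\times P$.

\emph{Step 4: Every output is a solution.} Let $Z(t)$ be a solution in $\K$, and put $x(t)=H(Z(t))$. By (\ref{eq:lim}) and (b), on each unit interval $x$ is the uniform limit of curves with derivatives $\tilde w_j(Z(t))$. The point $Z(t)$ is within $\varrho_{j+1}$ of $\Sigma_{j+1}$. By (a) and Lemma \ref{lem:refine}, $\tilde w_j(Z(t))$ is within $O(4^{-j})$ of $F_j(a')$, for some $a'$ within $O(4^{-j})$ of $(x(t),p(t))$. Thus
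\[
\tilde w_j(Z(t))\in F_{j-1}(x(t),p(t))
\]
for all large $j$, uniformly in $t$. Lemma \ref{lem:closure} gives $\dot x\in F(x,p)$ a.e.

\emph{Step 5: Every solution is an output.} Let $Z_0\in\K$, and let $x$ solve the inclusion with $x(0)=H(Z_0)$. By (a), there are configurations $\omega_j$ of level $j$ such that $\Gamma_j(\omega_j,p(0))\to Z_0$, and whose $x$-components are within $O(4^{-j})$ of $x(0)$. Let $x_j$ be the translate of $x$ that starts at the $x$-component of $\omega_j$. For large $j$,
\[
\dot x_j=\dot x\in F(x,p)\subset F_j(x_j,p)\quad\text{a.e.}
\]
Lemma \ref{lem:traj} gives curves $Z_j(t)\in\Sigma_j$ with $\dot z_j=G_j(Z_j,\dot x,r)$ and $H_j(Z_j)=x_j$. They are uniformly Lipschitz, so a subsequence converges locally uniformly. The limit starts at $Z_0$, lies in $\K$, satisfies $\dot z=G_\infty(Z,r)$, and has output $x$.
\end{IEEEproof}

\begin{rem}
The equation in Theorem \ref{thm:param} uses the derivative of the parameter. The derivative of a measured input is usually unavailable, and may fail to exist. The next theorem uses only the current value of the input.
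\end{rem}

\begin{thm}\label{thm:main}
Let $\Omega\subset\R^n$ and $\Y\subset\R^m$ be closed balls. Let $F$ be a Filippov map on $\R^n\times\Y$ with $F(x,y)=\{0\}$ for $x\notin\Omega$. For every $L>0$, the inclusion (\ref{eq:inc}) has a realization in the sense of Definition \ref{def:real}, with $N=30n+37m+12$.
\end{thm}
\begin{IEEEproof}
Choose $R$ with $\Omega\times\Y\subset(-R,R)^{n+m}$. Consider the torus of period $4R$ with coordinates $(x,\hat y)$, and extend $F$ periodically in $x$. Let $\operatorname{tri}$ be the $1$-Lipschitz triangle wave of period $4R$ that is the identity on $[-R,R]$, applied componentwise. Let $\Pi$ be the projection onto $\Y$. Apply Theorem \ref{thm:param}, with $\bar r=16L\sqrt m$, to
\begin{equation}
\dot x\in F(x,\Pi\operatorname{tri}\hat y),\qquad\dot{\hat y}_l\in L\,\mathrm{SGN}(p_l),\label{eq:aug}
\end{equation}
where $\mathrm{SGN}(0)=[-1,1]$ and $\mathrm{SGN}(s)=\{\sgn s\}$ otherwise. Denote the resulting compact set by $\K_0$. Let $(h,k)$ be a continuous extension of $\operatorname{tri}\circ H$, and put
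\[
\K=\{\zeta\in\K_0:\ p=0,\ H(\zeta)\in\Omega\times\Y\}.
\]
Close the loop with the continuous law
\[
r_l=12L\,(e_l^3-\operatorname{sat}p_l)^{1/3},\qquad e_l=\operatorname{sat}(y_l-k_l(\zeta)),
\]
where $\operatorname{sat}$ is the projection onto $[-1,1]$.

Along any solution starting in $\K$, $p$ is a parameter path. By Theorem \ref{thm:param}, the solution stays in $\K_0$, and $(x,\hat y)=H(\zeta)$ satisfies (\ref{eq:aug}). In particular, each $e_l$ is $2L$-Lipschitz. The function $\Delta=|p_l-e_l^3|-|e_l|^3/2$ vanishes initially. Almost everywhere on $\{\Delta>0\}$,
\[
\dot\Delta\le-12L\,2^{-1/3}|e_l|+9Le_l^2\le0.
\]
Thus $\Delta\le0$. Consequently, $p_l$ and $e_l$ have the same sign and vanish together.

While $\hat y\in(-R,R)^m$, it follows that $\frac{d}{dt}|y_l-\hat y_l|\le L-L=0$ almost everywhere on $\{y_l\ne\hat y_l\}$. Hence $\hat y=y$ and $p=0$ for all time. Therefore $x$ solves (\ref{eq:inc}) and remains in $\Omega$, and $\zeta$ remains in $\K$.

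Conversely, if $x$ solves (\ref{eq:inc}) with $x(0)=h(\zeta_0)$, then $(x,y)$ solves (\ref{eq:aug}) with $p\equiv0$. Theorem \ref{thm:param} lifts it to a solution from $\zeta_0$ with $r\equiv0$. Along this lift $e\equiv0$, so it also solves the closed-loop equation.
\end{IEEEproof}

\begin{rem}
Theorem \ref{thm:main} applies to a dynamic controller or observer whose output is a continuous function of its state and input, provided that the state stays in a known compact set and the input has a known range and Lipschitz constant. Under these conditions, the designs in \cite{Levant,Xian,Moreno,MCM} can be implemented by continuous equations with identical input-output behavior, including any finite-time exactness. This is an existence statement, and the construction is not proposed as a practical implementation.
\end{rem}

The following corollary returns to the nonautonomous system (\ref{eq:f}).

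\begin{cor}\label{cor:LY}
Suppose that $K[f]$ is a Filippov map on $\mathcal D\times[0,\infty)$ and is bounded on compact subsets of $\mathcal D$, uniformly in $t$. Let $\B_r\subset\mathcal D$. There are an autonomous continuous equation in $\R^{30n+42}$, a compact forward invariant set $\K$, and a continuous output map with the following property. For each $|x_0|<r$ and $t_0\ge0$ there is $\zeta_0\in\K$ such that, up to the first time at which $|x|=r$, the outputs of the solutions with $\zeta(t_0)=\zeta_0$ are exactly the Filippov solutions with $x(t_0)=x_0$.
\end{cor}
\begin{IEEEproof}
Adjoin the state $s=t/(1+t)$, which satisfies $\dot s=(1-s)^2$. For $s<0$, use $K[f](x,0)$. For $s\ge1$, use a ball that contains all values of $K[f]$ over a compact neighborhood of $\B_r$. Multiply the resulting Filippov map by a continuous cutoff that equals $1$ on $\B_r\times[0,1]$ and is compactly supported over that neighborhood. Then apply Theorem \ref{thm:main} with $m=0$.
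\end{IEEEproof}

\begin{rem}
Suppose that the hypotheses of \cite[Corollary 2]{FKD} also hold. Solutions from the initial set specified there never reach $|x|=r$. For these initial conditions the correspondence holds for all time, and the conclusion $W(x(t))\to0$ holds for the output of every solution of the continuous equation.
\end{rem}

It remains to examine how regular the equation can be. For $m=0$, a \emph{weak realization} consists of continuous maps $g$ and $h$ and a compact set $\K\subset\R^N$ such that the outputs of those solutions on $[0,\infty)$ that remain in $\K$ are exactly the solutions of (\ref{eq:inc}) in $\Omega$. Other solutions may leave $\K$. Every realization is a weak realization.

\begin{thm}\label{thm:holder}
Let $m=0$.
\begin{enumerate}
\item For every $F$ as in Theorem \ref{thm:main} and every $\gamma\in(0,\frac12)$, there is a weak realization, in some finite dimension, with $g$ and $h$ $\gamma$-H\"older.
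\item Let $F$ agree on $\B_2\subset\R^3$ with the Filippov map of
\[
\dot x=(-\sgn x_1,\ -\sgn x_2,\ \sgn x_1\sgn x_2).
\]
Then no weak realization, in any finite dimension, has $g$ and $h$ $\gamma$-H\"older with $\gamma>\frac12$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
1) Let $\tau_j=1/j!$. Given a solution $x$ in $\Omega$ and $j\ge4$, round the values $x(i\tau_j)$, $i\ge0$, to the lattice $\tau_{j+1}\Z^n$. Let $x_j$ be their piecewise linear interpolant, and put $x_3=0$. The \emph{digits} $(x_j-x_{j-1})(i\tau_j)$ have size $O(\tau_{j-1})$ and belong to $(\tau_{j+1}/j)\Z^n$. They therefore range over a fixed set with $O(j^{3n})$ elements. Digits with $i<0$ are set to zero.

Define the $4$-periodic functions
\[
\psi(s)=e^{-1/\cos^2(\pi s/4)},\qquad\Theta(s)=\max\{0,1-\dist(s,4\Z)\},
\]
with $\psi=0$ on $2+4\Z$. For each $\eta\in(0,1)$, they satisfy $|\psi'|+\Theta\le C_\eta\psi^{1-\eta}$. For $l\in\{0,1,2,3\}$, let $s_{jl}=t/\tau_j-l$. Let $v_{jl}$ be the digit of level $j$ whose index $i\equiv l\pmod4$ is nearest to $t/\tau_j$. Encode $x$ by the curve in $\ell^2$ consisting of the clock $c=t\bmod1$ and the coordinates $z_{jl}=\tau_j\psi(s_{jl})v_{jl}$. This curve is $C^1$, and
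\begin{equation}
\dot z_{jl}=\psi'(s_{jl})v_{jl},\qquad x(t)=\sum_{j,l}\Theta(s_{jl})v_{jl}.\label{eq:digits}
\end{equation}
Let $S$ be the closure of the set of all states so obtained. It is compact, and each of its points is described by a clock value and digits.

Consider two points of $S$ at distance $\epsilon$. Their phases $s_{jl}$ differ by $O(\epsilon/\tau_j)$ modulo $4$, and their digits satisfy $\psi(s_{jl})|v_{jl}-v'_{jl}|=O(\epsilon/\tau_j)$. The corresponding terms of (\ref{eq:digits}) therefore differ by at most
\[
C\min\{\tau_{j-1},(\epsilon/\tau_j)^{1-\eta}\}\le C j^{1/2}\tau_j^{\eta/2}\epsilon^{(1-\eta)/2}.
\]
This bound is summable in $j$. Thus the velocity and output in (\ref{eq:digits}) are well defined on $S$ and are H\"older with exponent $(1-\eta)/2$.

Truncation after level $j$ places $S$ within $O(\tau_j)$ of a subspace of dimension $O(j)$. The number of digit combinations up to that level is at most $\tau_j^{-C}$, and the state is uniformly Lipschitz in $c$ for fixed digits. Since $\log\tau_{j+1}/\log\tau_j\to1$, Lemma \ref{lem:HK} applies. Choose $\alpha$ and $\eta$ with $\alpha(1-\eta)/2\ge\gamma$, and append the clock coordinates to the resulting linear map. Let $\K$ be the image of $S$. The projected velocity and the output are $\gamma$-H\"older on $\K$, and extend to $\gamma$-H\"older maps $g$ and $h$. Every solution $x$ in $\Omega$ is then an output.

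Conversely, a solution in $\K$ corresponds to a continuous curve in $S$ whose clock runs at unit speed. Each digit is constant on intervals where $\psi(s_{jl})>0$, since it is continuous there and takes finitely many values. The partial sums $x_j$ of the output $x$ are therefore piecewise linear, and $|x-x_j|=O(\tau_j)$.

At the midpoint of $[i\tau_j,(i+1)\tau_j]$, the state is a limit of encoded states of true solutions. Sufficiently close encoded states have the same digits determining $x_j$ on that interval. Hence, up to an integer time shift, $x_j$ agrees there with the rounded interpolant of a true solution. Its slope is within $O(1/j)$ of the mean velocity of that solution, which stays within $O(\tau_j)$ of $x$. Lemma \ref{lem:closure} shows that $x$ solves (\ref{eq:inc}) in $\Omega$.

2) On the $x_3$-axis, the Filippov map contains $(0,0,\pm1)$. Thus every path on $[0,1]$ that starts at the origin and moves along this axis with speed at most $1$ is part of a solution.

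Suppose that a weak realization is $\gamma$-H\"older with constant $C$, where $\frac12<\gamma<1$ without loss of generality. Let $\delta$ be small, and put $\tau=\delta^{1-\gamma}/(2C)$. Two solutions that are within $\delta$ at some time remain within $2\delta$ for a further time $\tau$. Partition $\R^N$ into congruent cubes of diameter $\delta$, and record the cube occupied at each multiple of $\tau$ in $[0,1]$. The number of possible successors of a cube is bounded in terms of $N$. The logarithm of the number of records is therefore
\[
O\big(\delta^{\gamma-1}+\log(1/\delta)\big).
\]
Solutions with the same record have outputs within $\epsilon=C(2\delta)^\gamma$ of each other on $[0,1]$.

However, the paths with slopes $\pm1$ on consecutive intervals of length $\epsilon$ provide $2^{\lfloor1/\epsilon\rfloor}$ outputs at mutual distance at least $2\epsilon$. Hence $\delta^{-\gamma}=O(\delta^{\gamma-1}+\log(1/\delta))$, which is false as $\delta\to0$.
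\end{IEEEproof}

\begin{rem}
Part 2) of Theorem \ref{thm:holder} also applies to realizations, whereas part 1) provides only weak realizations. The proof of Theorem \ref{thm:main} gives no H\"older exponent. Whether every exponent below $1/2$ is attainable in Theorem \ref{thm:main}, and whether $1/2$ itself is attainable in either sense, are not decided here.
\end{rem}

\section{Conclusion}

On a compact set, every upper semi-continuous differential inclusion with nonempty compact convex values has been shown to be the exact output behavior of a continuous differential equation on a compact invariant set. The dimension is linear in the numbers of states and inputs, and the inputs are required to have a known range and Lipschitz constant. In this setting, a discontinuity can always be exchanged for finitely many additional states. Nonsmoothness cannot in general be removed: a relay system with three states already admits no realization with H\"older exponent above $1/2$.

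\end{document}
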